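# On the smallest eigenvalue of matrices with unit diagonal and positive semidefinite block averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roustant and Deville showed that a single block average decides whether a matrix with constant within and between group correlations is positive definite. We drop the block structure. Let $A$ be a real symmetric $n\times n$ matrix with unit diagonal whose block average is positive semidefinite for every partition into $p$ groups, and let $\delta(n,p)$ be the supremum of $-\lambda_{\min}(A)$ over such matrices. We prove that
$$\delta(n,p)\sim\frac{\sinh h}{h}-1,\qquad h=\frac1p\log\frac{en}{p},$$
when $\sqrt{\log n}\ll p\ll n$. For fixed $p\ge3$ the order is $n^{1/p}$, whereas $\delta(n,2)=n/2-1$. We also determine $\delta(n,p)$ up to absolute constants for all $3\le p<n$. In particular, the number of groups needed to keep the smallest eigenvalue above a fixed negative level is asymptotic to an explicit multiple of $\log n$.

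## 1 Introduction

Let $A$ be a real symmetric $n\times n$ matrix with unit diagonal. A partition $\pi$ of $\{1,\dots,n\}$ into groups $G_1,\dots,G_p$, of sizes $n_1,\dots,n_p$, defines the $p\times p$ block average
$$[\phi_\pi(A)]_{k,l}=\frac1{n_kn_l}\sum_{i\in G_k,\ j\in G_l}A_{i,j}.$$
If $A$ is a valid correlation matrix, that is $A\succeq0$, then $\phi_\pi(A)$ is the covariance matrix of the group means. Hence $\phi_\pi(A)\succeq 0$.

Roustant and Deville [1] proved the converse for matrices whose correlations lie in $(-1,1)$ and are constant within each group and between each pair of groups of $\pi$. Related reductions are given in [2, 3]. They all require a block structure adapted to $\pi$. For an unstructured matrix, each partition gives only a necessary condition. We call $A$ *$p$-valid* if $\phi_\pi(A)\succeq0$ for every partition $\pi$ into $p$ groups. No aggregation of the variables into $p$ groups can then reveal that $A$ is invalid.

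Our question is: how far from valid can a $p$-valid matrix be? We measure this by
$$\delta(n,p)=\sup\{-\lambda_{\min}(A):\ A\text{ is }p\text{-valid of size }n\}.$$

The closest work we know tests principal submatrices instead of block averages. Blekherman, Dey, Shu and Sun [4, Theorem 2.1 and Corollary 1] show that if all principal submatrices of order $k\ge2$ are positive semidefinite and the trace is $n$, then $\lambda_{\min}\ge-(n-k)/(k-1)$. A compound symmetry matrix with unit diagonal attains this bound. A $p$-valid matrix passes their test with $k=p-1$, so $\delta(n,p)\le (n-p+1)/(p-2)$ for $p\ge3$. This estimate stays bounded only when $p$ is proportional to $n$. We show that the true scale is $p\asymp\log n$, and we find the limiting profile at that scale. We have not found $\delta(n,p)$ studied elsewhere.

Some of our tools have precedents. Bollobás and Nikiforov [5] and Bilu and Linial [6] bound eigenvalues from two-sided estimates on block sums, with a logarithmic loss caused by vectors spread over many scales. Unbiased rounding of a test vector to geometric levels is used in [6]. The same rounding is standard in stochastic quantization [7, 8].

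Section 2 introduces the tools. Sections 3 and 4 state the theorems and their consequences, and Section 5 gives numerical values. All remaining proofs are in Section 6.

## 2 Preliminaries

### 2.1 Notation and basics

Throughout, $\|\cdot\|$ is the Euclidean norm, $C$ denotes absolute constants, and $\asymp$ means equality up to absolute positive factors. We set
$$L=\log\frac{en}{p},\qquad h=\frac Lp,\qquad F(t)=\frac{\sinh t}{t}-1.$$
Taylor's formula gives $F(t)=\frac{t^2}{2}\int_0^1(1-s)^2\cosh(ts)\,ds$. Hence $F$ is increasing on $(0,\infty)$, and
$$F(t)\ge\frac{t^2}{6},\qquad tF'(t)\le(2+t)F(t).\tag{1}$$
Integrating the second inequality yields
$$F(t')\le F(t)\exp\big((2+t)(t'/t-1)\big)\qquad(0<t\le t').\tag{2}$$

### 2.2 The block average test

Call a vector *$p$-valued* if its entries take at most $p$ distinct values. If $y$ equals $t_k$ on $G_k$ and $\gamma_k=n_kt_k$, then $y^\top Ay=\gamma^\top\phi_\pi(A)\gamma$. Therefore a symmetric matrix $A$ with unit diagonal is $p$-valid if and only if
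$$y^\top Ay\ge0\quad\text{for every $p$-valued }y.$$

It follows that $\delta(n,p)$ is nonincreasing in $p$, and that $A\oplus I$ is $p$-valid whenever $A$ is. For $p\ge3$, testing the vectors $e_i\pm e_j$ gives $|A_{i,j}|\le1$. Thus
$$|w^\top Aw|\le\|w\|_1^2\qquad(w\in\mathbb R^n,\ p\ge3).\tag{3}$$

### 2.3 Unbiased rounding

Let $\Lambda\subset\mathbb R$ be a discrete set of levels. If $\alpha\le t\le\beta$ are the nearest levels on either side of $t$, put
$$V_\Lambda(t)=(t-\alpha)(\beta-t).$$
This is the variance of the random variable with values in $\{\alpha,\beta\}$ and mean $t$.

Suppose that $|\Lambda|\le p$ and that all entries of $x$ lie in $[\min\Lambda,\max\Lambda]$. Rounding them independently gives a $p$-valued random vector $Y$ with
$$\mathbb E\,YY^\top=xx^\top+\operatorname{diag}(V_\Lambda(x_i)).$$
Consequently every $p$-valid matrix $A$ satisfies
$$x^\top Ax\ge-\sum_iV_\Lambda(x_i).\tag{4}$$

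## 3 Main results

### 3.1 Sharp asymptotics

Define
$$\varepsilon=\frac{\log(eL)}{L}+\frac{h+\log p}{p}.$$

**Theorem 1.** *There are absolute constants $C,p_0,L_0$ such that, for $p\ge p_0$ and $L\ge L_0$,*
$$e^{-C\varepsilon}F(h)\le\delta(n,p)\le e^{C\varepsilon}F(h).$$
*The upper bound holds for all $8\le p<n$. In particular, if $n\to\infty$ with $p/n\to0$ and $p^2/\log n\to\infty$, then*
$$\delta(n,p)\sim\frac{\sinh h}{h}-1.$$

The upper bound comes from an estimate with no unspecified constant.

**Proposition 1.** *Let $3\le p<n$, let $0\le s\le p-3$ be an integer, and let $\eta>0$. Put*
$$g=\frac{2}{p-s-2}\operatorname{arsinh}\sqrt{\frac{n}{\eta(s+1)}}.$$
*Then $\delta(n,p)\le F(g)\big(1+\eta(1+g/2)\big)$.*

### 3.2 A small number of groups

**Theorem 2.**

1. *For $n\ge3$, we have $\delta(n,2)=(n-2)/2$.*
2. *For $p\ge3$ and $n\ge e^{p^2}$,*
$$\frac{n^{1/p}}{100\,p}\le\delta(n,p)\le\frac{1500\,n^{1/p}}{p}.$$

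The exponent is thus $1/p$ for every $p\ge3$, but not for $p=2$, where (3) fails.

The matrices that give the lower bounds in Theorems 1 and 2 have compound symmetry diagonal blocks and constant off-diagonal blocks. So the block form studied in [1], with more than $p$ groups, is also the form of nearly extremal matrices.

### 3.3 The order of magnitude for all sizes

**Theorem 3.** *Uniformly over $3\le p<n$,*
$$\delta(n,p)\asymp\Big(1-\frac pn\Big)\Big(1+\frac hp\Big)\Big(\frac{\sinh h}{h}-1\Big).$$

In particular, $\delta(n,p)\sim F(h)$ fails when $p^2/\log n\to0$ and when $p/n\to1$. We do not determine the leading constant for fixed $p\ge3$, or for $p$ proportional to $n$.

## 4 Corollaries

We first give the number of groups needed to reach a given tolerance.

**Corollary 1.** *Fix $t>0$, and let $h_t>0$ solve $\sinh h_t=(1+t)h_t$. As $n\to\infty$, the least $p\ge2$ with $\delta(n,p)\le t$ is asymptotic to $(\log n)/h_t$.*

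**Corollary 2.** *If $n\to\infty$ with $p/\log n\to\infty$ and $p/n\to0$, then*
$$\delta(n,p)\sim\frac{\log^2(n/p)}{6p^2}.$$

There is also a dual statement about the block filling map of [1]. This map sends a $p\times p$ matrix $R$ to the matrix $\psi_\pi(R)$ equal to $R_{k,l}$ on $G_k\times G_l$. Let $\mathcal K_{n,p}$ be the set of finite sums of matrices $\psi_\pi(R)$, where $R\succeq0$ and $\pi$ ranges over the partitions into $p$ groups.

**Corollary 3.** *Let $\nu(n,p)$ be the infimum of the numbers $\nu$ with the following property: every $n\times n$ matrix $\Sigma\succeq0$ admits a diagonal $D\succeq0$ such that $\Sigma+D\in\mathcal K_{n,p}$ and $\operatorname{tr}D\le\nu\operatorname{tr}\Sigma$. If $n\to\infty$ with $p/n\to0$ and $p^2/\log n\to\infty$, then $\nu(n,p)\sim F(h)$.*

## 5 A numerical application

Take $n=10^6$. The table gives the bound of Proposition 1, rounded up. The last column is the exact worst value of $-\lambda_{\min}$ when principal submatrices of order $p$ are tested instead [4].

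| $p$ | $s$ | $\eta$ | upper bound on $\delta(n,p)$ | $(n-p)/(p-1)$ |
|---|---|---|---|---|
| 10 | 0 | 0.1 | 1.23 | 111110 |
| 20 | 0 | 0.2 | 0.197 | 52630.5… |
| 100 | 5 | 0.2 | 0.0053 | 10100 |

Both families of tests involve $p\times p$ matrices. There are far more partitions than submatrices, so the table compares the strength of the tests and not their cost.

## 6 Proofs

### 6.1 Two lemmas

The first lemma describes the levels used in the upper bounds.

**Lemma 1.** *Let $a,g>0$ and $\Lambda_\tau=\{a\sinh(\tau+kg):k\in\mathbb Z\}$. Write $t=a\sinh u$, and let $d\in[-g/2,g/2)$ be congruent to $\tau+g/2-u$ modulo $g$. Then*
$$V_{\Lambda_\tau}(t)=a^2\big(\cosh\tfrac g2-\cosh d\big)\big(\cosh\tfrac g2+\cosh(2u+d)\big).\tag{5}$$
*If $\tau$ is uniform on $[0,g]$, then*
$$\mathbb E\,V_{\Lambda_\tau}(t)\le F(g)\big(t^2+a^2(1+g/2)\big).\tag{6}$$

*Proof.* The point $t$ lies between the consecutive levels $a\sinh(u+d\pm g/2)$. Its distances to them are
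$$2a\cosh\big(u+\tfrac d2\pm\tfrac g4\big)\sinh\big(\tfrac g4\pm\tfrac d2\big).$$
Multiplying the two distances gives (5).

If $\tau$ is uniform, so is $d$. With $S=(\sinh g)/g$, we have $\cosh(g/2)\,\mathbb E\cosh d=S$ and $\mathbb E\cosh^2d=(1+S)/2$. The terms of (5) that are odd in $d$ have mean zero. Using $a^2\cosh2u=a^2+2t^2$, we obtain
$$\mathbb E\,V_{\Lambda_\tau}(t)=(S-1)t^2+\frac{a^2}{2}(\cosh g-S)=F(g)t^2+\frac{a^2}2\,gF'(g).$$
Now (6) follows from (1). ∎

The second lemma is a partial converse of (4). Let $x\ne0$ have at most $n$ coordinates, divided into groups $H_k$ of size at least $m\ge2$, and suppose that $x$ equals $\xi_k$ on $H_k$. For a vector $y$, let $\mu_k$ be the mean of its entries on $H_k$, and let $\sigma_k^2=|H_k|^{-1}\sum_{i\in H_k}(y_i-\mu_k)^2$. Given $K>1$, put
$$c_k(y)=\sigma_k^2+K(\mu_k-\xi_k)^2 .$$

**Lemma 2.** *Suppose that $\delta_0>0$ and that $\sum_k|H_k|\,c_k(y)\ge\delta_0\|x\|^2$ for all $p$-valued $y$. Then*
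$$\delta(n,p)\ge\frac{\delta_0}{1+K/m}.$$

*Proof.* Let $v=x/\|x\|$, and let $P$ be the orthogonal projection onto the vectors that are constant on each $H_k$. Set
$$A_0=(I-P)+K(P-vv^\top)-\delta_0vv^\top .$$
Let $y$ be $p$-valued. If $v^\top y=0$, then $y^\top A_0y\ge0$. Otherwise, rescale $y$ so that $vv^\top y=x$. Then
$$y^\top A_0y=\|y-Py\|^2+K\|Py-x\|^2-\delta_0\|x\|^2\ge0$$
by the hypothesis.

Put $\theta=(1+K/m)^{-1}$. The diagonal of $\theta A_0$ is at most $1$ and is constant on each group. On each $H_k$, add the nonnegative multiple of $I-\mathbf 1\mathbf 1^\top/|H_k|$ that brings the diagonal to $1$. These terms are positive semidefinite and annihilate $v$. The resulting matrix is nonnegative on $p$-valued vectors and has the eigenvalue $-\theta\delta_0$. Append an identity block to reach size $n$. ∎

To check the hypothesis, suppose that no entry of $y$ lies in an open interval $(\alpha,\beta)$. Averaging $(y_i-\alpha)(y_i-\beta)\ge0$ over $H_k$ gives
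$$\sigma_k^2\ge(\mu_k-\alpha)(\beta-\mu_k).\tag{7}$$
If moreover $\xi_k\in[\alpha,\beta]$, minimizing over $\mu_k$ and using $|\alpha+\beta-2\xi_k|\le\beta-\alpha$ gives
$$c_k(y)\ge(\xi_k-\alpha)(\beta-\xi_k)-\frac{(\beta-\alpha)^2}{4(K-1)}.\tag{8}$$

### 6.2 Proof of Theorem 1 and related material

*Proof of Proposition 1.* Let $\|x\|=1$ and $a=\sqrt{\eta/n}$. Leave unchanged $s$ entries of largest absolute value, and round the others independently to $\Lambda_\tau$.

The rounded entries satisfy $|x_i|\le(s+1)^{-1/2}$. In the variable $u$, they lie in an interval of length $(p-s-2)g$, so at most $p-s$ levels are used. The resulting vector $Y$ is therefore $p$-valued. By (6), there is a value of $\tau$ for which
$$\mathbb E\,YY^\top=xx^\top+D,\qquad \operatorname{tr}D\le F(g)\big(1+\eta(1+g/2)\big),\tag{9}$$
with $D\succeq0$ diagonal. For a $p$-valid $A$, this gives $x^\top Ax\ge-\operatorname{tr}D$. ∎

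For the theorem, put $\kappa=\log(eL)/L+1/p$. Since $\log(eL)\le\log p+h$, we have
$$(1+h)\kappa\le2\varepsilon.\tag{10}$$

*Proof of the upper bound in Theorem 1.* Let $p\ge8$. Apply Proposition 1 with $s=\lfloor p/(2L)\rfloor$ and $\eta=L^{-2}$. Then $n/(\eta(s+1))\le2L^3e^{L-1}$. Since $2\operatorname{arsinh}\sqrt t\le\log(4t+2)$,
$$g\le\frac{L+3\log L+2}{p\,\big(1-\frac1{2L}-\frac2p\big)}\le h(1+C\kappa).$$
By (2) and (10), $F(g)\le e^{C\varepsilon}F(h)$. Finally, $\eta(1+g/2)\le C/L\le C\varepsilon$. ∎

*Proof of the lower bound in Theorem 1.* We take $p_0$ and $L_0$ sufficiently large.

*Step 1: the vector.* Set
$$K=1+24Le^{8h},\qquad m=\lceil LK\rceil,\qquad\omega=\frac{\min(1,h)}{L}.$$
Let $\ell=J\omega$ be the largest integer multiple of $\omega$ with $2\ell\le L-8h-3\log L-6$, and put $h_1=2\ell/(p+2)$. Then $J\ge L$ and
$$h\ge h_1\ge h(1-C\kappa)\ge h/2.\tag{11}$$

For each sign and each $j=0,\dots,J$, take a group of size $\lceil me^{2(\ell-j\omega)}\rceil$ on which $x=\pm e^{j\omega}$. We have $m\le26L^2e^{8h}$ and $1/\omega\le Lp$. Hence the number of coordinates is at most
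$$\frac{4me^{2\ell}}{1-e^{-2\omega}}\le\frac{4me^{2\ell}}{\omega}\le104\,p\,e^{L-6}\le n .$$
With $W=me^{2\ell}$, each of the $2(J+1)$ groups satisfies
$$W\le|H_k|\,\xi_k^2\le W(1+1/m).\tag{12}$$

*Step 2: the gaps of a $p$-valued vector.* The entries of a $p$-valued vector $y$ cut $[-e^\ell,-1]\cup[1,e^\ell]$ into at most $p+2$ intervals. Measure lengths in the variable $u=\log|t|$, so that the total length is $2\ell$. Subdivide each interval longer than $4h_1$ into pieces with lengths in $[2h_1,4h_1]$. We obtain at most $\frac32(p+2)$ intervals, of lengths $g_i\le4h_1$. Their interiors contain no entry of $y$.

Let $\Gamma(g)=gF(g)=\sinh g-g$ and $S=\sum_i\Gamma(g_i)$. For an interval that was not subdivided, convexity gives
$$\Gamma(g_i)\ge\Gamma'(h_1)g_i-b,\qquad b=h_1\Gamma'(h_1)-\Gamma(h_1)\ge0.$$
For a piece of a subdivided interval,
$$\Gamma(g_i)\ge g_iF(2h_1)\ge g_i(\cosh h_1-1)=\Gamma'(h_1)g_i.$$
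Summing, we find
$$S\ge2\ell\,\Gamma'(h_1)-(p+2)b=2\ell F(h_1).\tag{13}$$

*Step 3: summation over the groups.* On an interval $[u_0,u_0+g]$ of Step 2, define
$$f(u)=(1-e^{u_0-u})(e^{u_0+g-u}-1).$$
Let $f_k$ be the value at $\log|\xi_k|$ of the function attached to an interval containing $\xi_k$. Dividing (8) by $\xi_k^2$ gives
$$\frac{c_k(y)}{\xi_k^2}\ge f_k-\frac{(e^{4h_1}-1)^2}{4(K-1)}\ge f_k-\frac{h_1^2}{6L}\ge f_k-\frac{F(h_1)}{L}.\tag{14}$$

The function $f$ is nonnegative and unimodal, and it vanishes at both endpoints. Direct calculation and (1) give
$$\int f=\Gamma(g),\qquad \max f=\sinh^2(g/2)=\tfrac12\Gamma'(g)\le\tfrac12\big(3F(g)+\Gamma(g)\big).$$
Each superlevel set of $f$ is an interval, and an interval of length $r$ contains at least $r/\omega-1$ multiples of $\omega$. Integrating over the levels gives $\omega\sum_jf(j\omega)\ge\int f-\omega\max f$.

Next, $F(g_i)\le F(h_1)+\Gamma(g_i)/h_1$, so (13) implies $\sum_iF(g_i)\le 5S/(2h_1)$. Adding over all intervals and using (11), we get
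$$\omega\sum_kf_k\ge S\big(1-4\omega(1+1/h_1)\big)\ge S(1-12/L).$$
Together with (13), (14) and $J\ge L$, this yields
$$\sum_k\frac{c_k(y)}{\xi_k^2}\ge2(J+1)F(h_1)(1-14/L).$$

Since $c_k(y)\ge0$, (12) shows that Lemma 2 applies with $\delta_0=F(h_1)(1-14/L)/(1+1/m)$. As $m\ge LK$, we conclude that
$$\delta(n,p)\ge(1-16/L)F(h_1).$$
By (2), (10) and (11), the right side is at least $e^{-C\varepsilon}F(h)$.

Finally, if $p/n\to0$ and $p^2/\log n\to\infty$, then $L\to\infty$, $p\to\infty$ and $h/p\to0$. Hence $\varepsilon\to0$. ∎

### 6.3 Proof of Theorem 2

*Statement 1.* Let $\|x\|=1$, and apply (4) with $\Lambda=\{\min x_i,\max x_i\}$. These levels are at distance at most $\sqrt2$. At most $n-2$ entries contribute, each by at most $1/2$. Thus $\delta(n,2)\le(n-2)/2$.

Conversely, consider the quadratic form
$$(y_1+y_2)^2+\sum_{i\ge3}(y_i-y_1)(y_i-y_2),$$
whose matrix has unit diagonal. If $y_1=y_2$, it is a sum of squares. If $y_1\ne y_2$ and $y$ is $2$-valued, the sum over $i\ge3$ vanishes. So the matrix is $2$-valid. At $(e_1-e_2)/\sqrt2$, the form equals $-(n-2)/2$. ∎

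*Statement 2, lower bound.* Put $\rho=\lfloor(n/4)^{1/p}\rfloor$, so that $\rho\ge n^{1/p}/2\ge10$. We apply Lemma 2 with $K=m=\rho$.

For each sign and each $0\le j<\lceil p/2\rceil$, take a group of size $\rho^{2j+1}$ with value $\xi=\pm\rho^{-j}$. Attach to it the open interval with endpoints $\xi/2$ and $\rho\xi/2$. If $p$ is even, add a group of size $\rho^p$ with value $0$, and attach to it the interval $|t|<\rho^{1-p/2}/2$.

In both cases we use at most $4\rho^p\le n$ coordinates, and $\|x\|^2\le(p+1)\rho$. There are $p+1$ pairwise disjoint intervals, so a $p$-valued vector $y$ misses one of them. Let $H_k$ be the corresponding group.

- If $\xi_k=0$, then $|H_k|c_k(y)\ge\sum_{i\in H_k}y_i^2\ge\rho^2/4$.
- If $\xi_k\ne0$ and $|\mu_k-\xi_k|\ge|\xi_k|/4$, then $c_k(y)\ge\rho\xi_k^2/16$.
- Otherwise, (7) gives $c_k(y)\ge\frac14\big(\frac\rho2-\frac54\big)\xi_k^2\ge\rho\xi_k^2/16$.

In every case $|H_k|c_k(y)\ge\rho^2/16$. Lemma 2 gives
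$$\delta(n,p)\ge\frac{\rho}{32(p+1)}\ge \frac{n^{1/p}}{100p}.\qquad∎$$

The upper bound needs a second rounding estimate.

**Lemma 3.** *Let $p\ge3$, $n\ge e^{p^2}$, $B=n^{1/p}/p$, $M=B^{-1/2}$ and $\beta\ge1$. Suppose that $\|z\|\le1$ and that $|z_i|\le M$ for all $i$. Then there is a set $\Lambda$ of at most $p$ levels, with minimum $-M$ and maximum $\beta M$, such that*
$$\sum_iV_\Lambda(z_i)\le240\sqrt\beta\,B.$$

*Proof.* Put $a=(np)^{-1/2}$, $R_-=\operatorname{arsinh}(M/a)$, $R_+=\operatorname{arsinh}(\beta M/a)$, and
$$g=1+\frac{\log(9np\beta M^2)}{p-1}.$$
Since $\operatorname{arsinh}t\le\log(3t)$ for $t\ge1$, we have $(p-1)g\ge R_-+R_++p-1$. Since $nM^2=p\,n^{(p-1)/p}$, we also have $g\ge p$.

Choose $\tau$ uniformly in $[-R_--(p-1),-R_-]$. The $p$ levels $a\sinh(\tau+kg)$, $0\le k<p$, enclose $[-M,\beta M]$. By (5),
$$V_{\Lambda_\tau}(t)\le a^2e^g+e^{g/2}e^{|d|}(a^2+2t^2).$$
The range of $\tau$ has length $p-1\le g$, so $d$ has density at most $1/(p-1)$. Hence $\mathbb E\,e^{|d|}\le2e^{g/2}/(p-1)$. For some $\tau$, therefore,
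$$\sum_iV_{\Lambda_\tau}(z_i)\le e^g\Big(\frac1p+\frac{2(2+1/p)}{p-1}\Big)\le\frac{8e^g}{p}.$$
Here $e^g=e\,(9p^2\beta)^{1/(p-1)}n^{1/p}\le 9e\sqrt\beta\,n^{1/p}$, which gives the stated bound. Finally, project the $p$ levels onto $[-M,\beta M]$. This does not increase any of the variances. ∎

*Statement 2, upper bound.* We separate the large entries and treat them one scale at a time. Let $A$ be $p$-valid, write $Q(y)=y^\top Ay$, and let $\|x\|=1$. With $B$ and $M$ as in Lemma 3, decompose
$$x=z+\sum_{j\ge0}(w_j^++w_j^-).$$
Here $z$ keeps the entries with $|x_i|\le M$, and $w_j^\pm$ keeps those with $\pm x_i\in(2^jM,2^{j+1}M]$. Lemma 3 with $\beta=1$, together with (4) and (3), gives
$$Q(z)\ge-240B,\qquad Q(x-z)\ge-\|x-z\|_1^2\ge-B.\tag{15}$$

Suppose that $w=w_j^+\ne0$. Then $4^j\le B$, and by (3),
$$Q(w)\le\|w\|_1^2\le4^{-j}B\|w\|^2.\tag{16}$$
Put $s_j=4^{j+1}$ and $\beta=8^{j+1}$. We apply (4) to $y=z+s_jw$, using the levels of Lemma 3. On the support of $w$ we have $\beta M/2<y_i\le\beta M$, so that
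$$V_\Lambda(y_i)\le(y_i+M)(\beta M-y_i)\le2y_i^2.$$
Elsewhere $y_i=z_i$. Hence
$$Q(z+s_jw)\ge-240\cdot8^{(j+1)/2}B-2s_j^2\|w\|^2.$$
Expand the left side and divide by $s_j$. By (16) and $s_j\le4B$,
$$2w^\top Az\ge-\frac{Q(z)}{s_j}-12B\|w\|^2-240\cdot2^{-(j+1)/2}B.$$
Replacing $x$ by $-x$ gives the same inequality for each nonzero $w_j^-$.

Let $\sigma$ be the sum of $1/s_j$ over all nonzero pieces, so that $\sigma\le2/3$. Adding the inequalities and using (15), we obtain
$$Q(x)\ge(1-\sigma)Q(z)-12B-\frac{480}{\sqrt2-1}B-B\ge-1500B.\qquad∎$$

### 6.4 Proof of Theorem 3

It remains to treat the case where $p$ is comparable to $n$.

**Lemma 4.** *For $3\le p<n$, we have $\delta(n,p)\ge(n-p)/(16n^3)$. If also $p\ge7n/8$, then $\delta(n,p)\le256(n-p)/n^3$.*

*Proof.* For the lower bound, take $x_i=n+i$ and $v=x/\|x\|$. For any $k$ distinct integers, the sum of squared deviations from their mean is at least $(k-1)/2$. Thus $\|x-y\|^2\ge(n-p)/2$ for every $p$-valued $y$. Multiples of $p$-valued vectors are $p$-valued, and $\|x\|^2\le4n^3$. Hence
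$$(v^\top y)^2\le(1-\delta_0)\|y\|^2,\qquad \delta_0=\frac{n-p}{8n^3}.$$
So $A_0=I-(1+\delta_0)vv^\top$ is nonnegative on $p$-valued vectors, and its diagonal entries lie in $[0,1]$.

Put $d_i=1-(A_0)_{i,i}/2\in[1/2,1]$. Each length $x_i\sqrt{d_i}$ is at most the sum of the others, because $2n\le(n^2-1)/\sqrt2$ for $n\ge4$. These lengths therefore form a closed planar polygon: there are unit vectors $q_i\in\mathbb R^2$ with $\sum_ix_i\sqrt{d_i}\,q_i=0$. Let $N$ be the Gram matrix of the vectors $\sqrt{d_i}\,q_i$. Then $N\succeq0$ and $Nv=0$. The matrix $A_0/2+N$ is $p$-valid and has the eigenvalue $-\delta_0/2$.

For the upper bound, let $\|x\|=1$. More than $3n/4$ entries lie in $[-2/\sqrt n,2/\sqrt n]$. Sort them and form $\lfloor n/4\rfloor$ disjoint consecutive triples, whose widths sum to at most $4/\sqrt n$. Since $n-p\le n/8$, each of the $n-p$ narrowest triples has width at most $32n^{-3/2}$. Use as levels all entries of $x$ except the middle entries of these triples. Then (4) has at most $n-p$ nonzero terms, each at most $256/n^3$. ∎

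*Proof of Theorem 3.* Write $T=(1-p/n)(1+h/p)F(h)$.

If $n\ge e^{p^2}$, then $h\ge p/2$ and $T\asymp e^h/p\asymp n^{1/p}/p$. Theorem 2 gives the result.

Suppose that $n<e^{p^2}$. Then $h\le p$ and $\varepsilon\le3$. Only finitely many such pairs have $p<\max(p_0,8)$, and for each of them $0<\delta(n,p)\le n$ by Lemma 4 and (3). So we may assume $p\ge\max(p_0,8)$.

For the upper bound, use Theorem 1 when $p\le7n/8$. Otherwise use Lemma 4, noting that $T\ge(n-p)/(6n^3)$ by (1).

For the lower bound, use Theorem 1 when $L\ge L_0$. Otherwise $p\asymp n$ and $h\asymp1/n$, so $T\asymp(n-p)/n^3$ and Lemma 4 applies. ∎

### 6.5 Proof of the corollaries

*Corollary 1.* For fixed $b>0$ and $p=\lfloor b\log n\rfloor$, we have $h\to1/b$. Theorem 1 gives $\delta(n,p)\to F(1/b)$. The claim follows because $F$ is strictly increasing and $\delta(n,p)$ is nonincreasing in $p$. ∎

*Corollary 2.* Theorem 1 applies with $h\to0$. In that case $F(h)\sim h^2/6$, and $L\sim\log(n/p)$. ∎

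*Corollary 3.* If $y$ is $p$-valued, then $yy^\top\in\mathcal K_{n,p}$. Apply (9) to each vector in a spectral decomposition of $\Sigma$, with the values of $s$ and $\eta$ used for Theorem 1. This gives $\nu(n,p)\le e^{C\varepsilon}F(h)$.

Conversely, a $p$-valid matrix $A$ satisfies $\operatorname{tr}(AX)\ge0$ for all $X\in\mathcal K_{n,p}$. If $\|v\|=1$, $D$ is diagonal and $vv^\top+D\in\mathcal K_{n,p}$, it follows that $\operatorname{tr}D\ge-v^\top Av$. Hence $\nu(n,p)\ge\delta(n,p)$, and Theorem 1 completes the proof. ∎
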